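# Optimal Dimension for Distance-Preserving Embeddings of Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark-based embeddings describe each node of a graph by its distances to a collection of reference sets. They give a lower and an upper bound on every shortest-path distance. Le, Ruiz and Dhara showed that, in supercritical inhomogeneous random graphs (IHGs), dimension $n^{1-\varepsilon+o(1)}$ makes these bounds accurate to a factor $1\pm\varepsilon$ for a random pair of nodes. We determine the optimal exponents for IHGs with finitely many types, both for a random pair and for all connected pairs at once. For the upper bound, the optimal dimension is $n^{(1-\varepsilon)/2+o(1)}$ for a random pair, the square root of the earlier guarantee, and $n^{1/(2+\varepsilon)+o(1)}$ for all pairs. For the lower bound, a stratified choice of landmarks handles all pairs in dimension $n^{1-\varepsilon+o(1)}$, and no contraction into $\ell_\infty$ does better even for a random pair. One extra coordinate lowers the all-pairs requirement to $n^{1/(2+2\varepsilon)+o(1)}$, which is optimal among all distance labelings. The square-root improvement extends to almost everywhere continuous $L^2$ kernels.

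## 1 Introduction

Many tasks on large networks need distances between nodes, yet cannot afford a graph search for each query. An embedding addresses this by giving each node a short vector from which distances can be estimated. In a *landmark-based* embedding, the coordinates are distances to sampled sets of nodes. The triangle inequality turns two such vectors into a lower bound $\underline d$ and an upper bound $\bar d$ on the true distance $d$ (Bourgain, 1985; Matoušek, 1996; Das Sarma et al., 2010).

Le, Ruiz and Dhara (2026, Theorems 4.1 and 4.2) analyzed these estimators on inhomogeneous random graphs. They proved that dimension $n^{1-\varepsilon+\varsigma}$, for any fixed $\varsigma>0$, gives $\underline d\ge(1-\varepsilon)d$ and $\bar d\le(1+\varepsilon)d$ for a uniformly random pair, with high probability (w.h.p.). This leaves open whether so many coordinates are needed. It also leaves open the treatment of atypical pairs. These matter because almost all connected pairs have asymptotically the same distance, so a guarantee for a random pair says nothing about nearby nodes.

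We settle both questions for IHGs with finitely many types. In the last two columns below, an entry $e$ means that size $n^{e+\varsigma}$ per node suffices and size $n^{e-\varsigma}$ does not.

| Estimator | Le et al. (random pair, sufficient) | Random pair (optimal) | All pairs (optimal) |
|---|---|---|---|
| $\underline d\ge(1-\varepsilon)d$ | $1-\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ |
| $\bar d\le(1+\varepsilon)d$ | $1-\varepsilon$ | $(1-\varepsilon)/2$ | $1/(2+\varepsilon)$ |
| Any decoder, stretch $1+\varepsilon$ | – | – | $1/(2+2\varepsilon)$ |

**Theoretical Contributions.**

- **A Halved Exponent (Theorems 4.2 and 5.1).** With the same sampling scheme and the same estimator $\bar d$, dimension $n^{(1-\varepsilon)/2+\varsigma}$ suffices for a random pair. This holds for finite types and for kernel models.
- **Guarantees for All Pairs (Theorems 4.1 and 4.3).** Both estimators can be made accurate on every connected pair. For $\bar d$, the all-pairs exponent is below the earlier random-pair exponent whenever $\varepsilon<(\sqrt5-1)/2$.
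- **Matching Lower Bounds (Theorems 4.5–4.7).** No exponent in the last two columns can be reduced, even if the landmarks are chosen with full knowledge of the graph.

**Methodological Contributions.** We attach to each node a *delay*, the radius at which its neighborhood first has $\log^2n$ nodes. Sampling landmarks among nodes of equal delay gives the all-pairs guarantee for $\underline d$. Storing the delay as one more coordinate gives optimal distance labels (Theorem 4.4).

### 1.1 Related Work

The closest results are those of Le et al. (2026) and their earlier version for Erdős–Rényi graphs (Le et al., 2025). For exact distances, Zhang, Yu and Goel (2019) showed that $n^{1/2}$ is the right label size, up to logarithmic factors, on Erdős–Rényi graphs and on power-law graphs of finite variance. Our all-pairs exponents $1/(2+\varepsilon)$ and $1/(2+2\varepsilon)$ tend to theirs as $\varepsilon\to0$. Theorem 4.7 carries their information-theoretic approach over to approximate distances. Enachescu, Wang and Goel (2008) obtained routing with stretch 2 on Erdős–Rényi graphs using tables of size about $n^{3/4}$.

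For arbitrary graphs and odd integer distortion $t$, dimension $n^{2/(t+1)+o(1)}$ suffices for either estimator (Matoušek, 1996; Das Sarma et al., 2010). Sparsity alone does not give our bounds: for stretch close to 1, some sparse graphs need nearly linear hub sets (Kopelowitz, Korin and Roditty, 2026). Kadria and Roditty (2026) proved that stretch $t$ requires $\Omega(n^{1/(t+1)})$ hubs per node on certain bounded-degree graphs, assuming a girth conjecture. Unconditionally they obtain four fifths of this exponent. Theorem 4.6(2) uses their charging argument, with a bound on path counts in place of girth, and reaches the full exponent on IHGs.

Bounded-degree expanders need dimension $n^{c/t}$, for some constant $c>0$, to embed with distortion $t$ into $\ell_\infty$ (Lee, Mendel and Naor, 2005) or into any normed space (Naor, 2017). Like the first of these results, our lower bound for $\ell_\infty$ rests on concentration of Lipschitz functions. For IHGs we obtain the sharp constant $c=1$.

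Three further ideas come from earlier work. Splitting a distance into two slow initial phases and a phase of regular growth is standard in the study of diameters (Fernholz and Ramachandran, 2007; Riordan and Wormald, 2010). Lemma 4.11 is a version of the collision estimate behind min-wise hashing (Broder, 1997). The extra coordinate in Theorem 4.4 is a Steiner hub in the sense of Cohen et al. (2003); see Wang (2026) for the value of such hubs in product metrics.

## 2 Landmark-Based Distance-Preserving Embeddings

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with shortest-path distance $d$ and largest component $\mathcal C$. For $A\subseteq V$ and $k\in[0,\infty]$, let $N_k(A)$ be the set of nodes whose distance from $A$ is finite and at most $k$. For an integer $k$, let $\partial N_k(A)$ be the set of nodes at distance exactly $k$. We write $u$ for $\{u\}$.

### 2.1 The Two Estimators

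**Local Step.** Given landmark sets $S_1,\dots,S_q$, node $u$ stores $d(u,S_j)$ for each $j$. When this is finite, it also stores a nearest landmark of $S_j$, with ties broken arbitrarily. Let $H(u)$ be the set of stored landmarks. The *dimension* is $q$.

**Global Step.** For connected nodes $u,v$, put
$$\underline d(u,v)=\max_j|d(u,S_j)-d(v,S_j)|,\qquad \bar d(u,v)=\min_{s\in H(u)\cap H(v)}\{d(u,s)+d(s,v)\}.\tag{1}$$
Sets that miss the component of $u$ and $v$ are ignored. An empty maximum is $0$ and an empty minimum is $\infty$. We always have $\underline d\le d\le\bar d$.

### 2.2 Sampling Schemes

The *multiscale scheme* is the one studied by Le et al. (2026). Fix an integer $M\ge2$ and $\theta\in(0,1]$, and let $r=\lfloor\theta\log_Mn\rfloor$. For each $i=0,\dots,r$, form $R$ independent sets, each from $M^i$ independent uniform draws from $V$. The dimension is $O(R\log n)$.

For the second scheme, define the *delay* of a nonempty set $A$ by
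$$\tau(A)=\min\{k\in\mathbb N:|N_k(A)|\ge|A|\log^2n\},$$
with $\min\emptyset=\infty$. The delay of a node is at most $\lceil\log^2n\rceil$ if it is finite. Let $U_h=\{u:\tau(u)=h\}$.

The *stratified scheme with rate $p$* forms $R$ independent sets for each $h\in\{1,\dots,\lceil\log^2n\rceil,\infty\}$. Each set contains every node of $U_h$ independently with probability $p$. The dimension is $O(R\log^2n)$.

## 3 Inhomogeneous Random Graphs

### 3.1 Graph Model

The nodes are divided into a fixed number $T$ of types $V_1,\dots,V_T$, with $|V_a|=n_a$. Edges are independent. A node of type $a$ and a node of type $b$ are adjacent with probability $P_{ab}=P_{ba}=D^{(n)}_{ab}/n_b$, where $D^{(n)}$ is the affinity matrix.

### 3.2 Model Assumptions

**Assumption 3.1.** $D^{(n)}$ converges to an irreducible matrix $D$ with Perron eigenvalue $\lambda>1$.

**Assumption 3.2.** For each type $a$, the fraction $n_a/n$ has a positive limit.

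A fixed primitive supercritical matrix is a special case, and we do not need aperiodicity. Under these assumptions $|\mathcal C|/n$ converges in probability to a positive constant (Bollobás, Janson and Riordan, 2007, Theorem 3.1). We write
$$L=\log_\lambda n.$$

A *typical pair* consists of two independent uniform nodes of $\mathcal C$. Results on $\bar d$ for a typical pair also hold for a uniform pair from $V$. Indeed, $\bar d=d=\infty$ across components, and a uniform pair lies in a common component other than $\mathcal C$ with probability $o(1)$.

## 4 Embedding Distortion in IHGs with Irreducible Affinity Matrices

Throughout this section, Assumptions 3.1 and 3.2 hold and $\varsigma\in(0,1/10)$ is fixed. Probabilities refer to the graph, the landmarks and, where relevant, the typical pair.

### 4.1 Main Results: Approximation Guarantees

**Theorem 4.1 (Lower-Bound Distortion, All Pairs).** *Let $\varepsilon\in(0,1)$. Use the stratified scheme with $p=n^{-(1-\varepsilon)-\varsigma/2}$ and $R\ge n^{1-\varepsilon+\varsigma}$. Then w.h.p. every connected pair satisfies*
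$$(1-\varepsilon)d(u,v)\le\underline d(u,v)\le d(u,v).$$

**Theorem 4.2 (Upper-Bound Distortion, Typical Pair).** *Let $\varepsilon\in(0,1)$. Use the multiscale scheme with $\theta\in(0,1]$ and*
$$R\ge n^{1-\varepsilon-\min\{\theta,(1-\varepsilon)/2\}+\varsigma}.$$
*Then w.h.p. a typical pair satisfies $\bar d(u,v)\le(1+\varepsilon)d(u,v)$. In particular, $R\ge n^{(1-\varepsilon)/2+\varsigma}$ suffices when $\theta\ge(1-\varepsilon)/2$.*

For every $\theta$ allowed by Le et al. (2026, Theorem 4.2), this saves a factor $n^\theta$.

**Theorem 4.3 (Upper-Bound Distortion, All Pairs).** *Let $\varepsilon>0$. Use the multiscale scheme with $\theta=1$ and $R\ge n^{1/(2+\varepsilon)+\varsigma}$. Then w.h.p. every connected pair satisfies*
$$d(u,v)\le\bar d(u,v)\le(1+\varepsilon)d(u,v).$$

**Theorem 4.4 (One Extra Coordinate).** *Let $\varepsilon>0$. Use the multiscale scheme with $\theta=1$ and $R\ge n^{1/(2+2\varepsilon)+\varsigma}$, and let each node also store its delay. Define*
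$$\tilde d(u,v)=\min\{\bar d(u,v),\ \tau(u)+\tau(v)+(1+\varsigma/2)L\}.$$
*Then w.h.p. every connected pair satisfies $d(u,v)\le\tilde d(u,v)\le(1+\varepsilon)d(u,v)$.*

**Proof Sketch.** After its delay, the neighborhood of every node of $\mathcal C$ grows at rate $\lambda$. Two neighborhoods of size $n^\beta$, with $\beta>1/2$, share about $n^{2\beta-1}$ nodes. A landmark set of size $n^{1-\beta}$ then gives a common nearest landmark with probability about $n^{\beta-1}$. The gain over the earlier analysis comes from letting any member of the set be that landmark. Taking $\beta\approx(1+\varepsilon)/2$ gives Theorem 4.2.

For all pairs, $n^\gamma$ repetitions recover the exact distance whenever the two neighborhoods of size $n^\gamma$ meet. Otherwise the distance is at least about $\tau(u)+\tau(v)+2\gamma L$. Comparing $2\gamma L$ with $2(1-\gamma)L$ gives Theorem 4.3, and comparing it with $L$ gives Theorem 4.4. For Theorem 4.1, we show that the ball of radius $(1-\varepsilon)d(u,v)$ around $u$ contains few nodes with the same delay as $v$. Complete proofs are in Sections 6.5–6.7.

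### 4.2 Main Results: Matching Lower Bounds

Each statement below holds simultaneously for all embeddings of the given kind, so the embedding may depend on $G$ in any way.

**Theorem 4.5 (Contractions into $\ell_\infty$).** *Let $\varepsilon\in(0,1)$. W.h.p., for every $q\le n^{1-\varepsilon-\varsigma}$ and every $f:\mathcal C\to\mathbb R^q$ with $\|f(u)-f(v)\|_\infty\le d(u,v)$ for all $u,v$, only $o(n^2)$ pairs satisfy*
$$\|f(u)-f(v)\|_\infty\ge(1-\varepsilon)d(u,v).$$

This covers $\underline d$ for any landmark sets. Together with Theorem 4.1, it shows that the least dimension in which $\mathcal C$ embeds into $\ell_\infty$ with a fixed distortion $t>1$ is $n^{1/t+o(1)}$.

A *hub system* is an arbitrary family of sets $H(u)\subseteq V$, for $u\in\mathcal C$, with $\bar d$ defined by (1). Its *size* is $n^{-1}\sum_u|H(u)|$. A landmark embedding of dimension $q$ gives a hub system of size at most $q$.

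**Theorem 4.6 (Hub Systems).** *The following hold w.h.p.*

1. *For fixed $\varepsilon\in(0,1)$, every hub system of size at most $n^{(1-\varepsilon)/2-\varsigma}$ has $\bar d\le(1+\varepsilon)d$ on only $o(n^2)$ pairs in $\mathcal C$.*
2. *For fixed $\varepsilon>0$, every hub system with $\bar d\le(1+\varepsilon)d$ on all distinct pairs in $\mathcal C$ has size greater than $n^{1/(2+\varepsilon)-\varsigma}$.*

A *decoder* is a function $g$ from pairs of bit strings to $[0,\infty]$. It may depend on $n$ and on the model, but not on the realized graph.

**Theorem 4.7 (Arbitrary Labels).** *Let $\varepsilon>0$ and fix a decoder $g$ for each $n$. W.h.p. there are no labels $\ell(u)$, each of at most $n^{1/(2+2\varepsilon)-\varsigma}$ bits, such that*
$$d(u,v)\le g(\ell(u),\ell(v))\le(1+\varepsilon)d(u,v)\quad\text{for all distinct }u,v\in\mathcal C.$$

The labels of Theorem 4.4 take $O(R\log^2n)$ bits, so their exponent is optimal. Theorems 4.5–4.7 are proved in Sections 6.8–6.10.

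### 4.3 Supporting Results on Neighborhood Growth

The proofs need estimates that hold for all starting sets at once. Fix $\eta\in(0,1/10)$ and let
$$W=\{u\in V:\tau(u)\le\eta L\}.$$

**Proposition 4.8 (Growth).** *W.h.p. the following hold.*

1. *For every node $u$ and real $k\ge0$, we have $|N_k(u)|\le|N_{\tau(u)+k}(u)|\le n^\eta\lambda^k$.*
2. *For every nonempty $A$ of finite delay, every type $b$ and every $m\in[|A|\log^2n,\,n^{1-\eta}]$, there is an integer $k\ge1$ with*
$$k+1\le\tau(A)+\log_\lambda\frac m{|A|}+\eta L,\qquad|\partial N_k(A)\cap V_b|\ge m,\qquad|N_k(A)|\le m\log^2n.$$
3. *$|\mathcal C\setminus W|=o(n)$.*

*Proof.* See Section 6.1.

**Proposition 4.9 (Intersections).** *Fix $\beta\in[1/2,1)$. W.h.p. the following hold.*

1. *All nodes $u,v$ of finite delay satisfy*
$$|N_{\tau(u)+(\beta+\eta)L}(u)\cap N_{\tau(v)+(\beta+\eta)L}(v)|\ge n^{2\beta-1}.$$
2. *All nonempty $A,B\subseteq W$ satisfy $|A||B|\le n^{2+8\eta}\lambda^{-d(A,B)}$.*

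*Proof.* See Section 6.2.

Taking $\beta=1/2$ shows that w.h.p., for all $u,v$,
$$d(u,v)\le\tau(u)+\tau(v)+(1+2\eta)L.\tag{2}$$
In particular, $\mathcal C$ is exactly the set of nodes of finite delay, and $W\subseteq\mathcal C$.

**Lemma 4.10 (Path Counts).** *W.h.p., for every $k\le3L/2$, any two distinct nodes are joined by at most $n^{3\eta}\max\{1,\lambda^k/n\}$ simple paths of length at most $k$.*

*Proof.* See Section 6.3.

**Lemma 4.11 (Common Landmarks).** *Fix any graph, nodes $u,v$ and radii $j,k$. Let $J=N_j(u)\cup N_k(v)$ and $\emptyset\ne I\subseteq N_j(u)\cap N_k(v)$. Under the multiscale scheme,*
$$\mathbb P\big(H(u)\cap H(v)\cap I=\emptyset\big)\le\exp\Big(-\frac{R|I|}{eMn}\min\Big\{n^\theta,\frac n{|J|}\Big\}\Big).$$

*Proof.* See Section 6.4.

## 5 Extension to Continuous Type Spaces

Let $\mathcal X$ be a separable metric space with a Borel probability measure $\mu$. Let $\kappa\in L^2(\mu\times\mu)$ be symmetric, nonnegative and almost everywhere continuous. Assume that $\kappa$ is *irreducible*: there is no set $A$ with $0<\mu(A)<1$ such that $\kappa=0$ a.e. on $A\times A^c$.

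The graph $G_\kappa$ has independent latent positions $x_u\sim\mu$. Given these, edges are independent with probabilities $\min\{\kappa(x_u,x_v)/n,1\}$. Let $\lambda$ be the norm of the integral operator $\mathcal T_\kappa$ on $L^2(\mu)$.

**Theorem 5.1 (Kernel Distortion).** *If $\lambda>1$, then Theorem 4.2 holds for $G_\kappa$.*

*Proof.* See Section 6.11.

For these kernels, which include Chung–Lu kernels with power-law weights of finite variance, this halves the exponent in Le et al. (2026, Theorem 5.2(2)). Their statement has no continuity hypothesis. We assume it, as Bollobás et al. (2007) do, in order to approximate $\kappa$ from below by step kernels.

## 6 Proofs

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line. The results of Section 4.3 may be used for finitely many values of $\eta$ and $\beta$ at once.

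Let $\phi$ satisfy $D\phi=\lambda\phi$, normalized so that $\min_a\phi_a=1$. Put $\lambda_\pm=\lambda^{1\pm\eta/2}$.

### 6.1 Proof of Proposition 4.8

**Step 1: Concentration.** Fix a nonempty set $A$, and write
$$Z_{i,b}=|\partial N_i(A)\cap V_b|,\qquad E_{i,b}=\sum_aZ_{i,a}D^{(n)}_{ab}.$$
Given the layers up to $i$, the variable $Z_{i+1,b}$ is binomial with $n_b-|N_i(A)\cap V_b|$ trials and success probability $1-\prod_a(1-P_{ab})^{Z_{i,a}}$. Its conditional mean $\nu_{i,b}$ is at most $E_{i,b}$. For fixed $\delta\in(0,1)$, it is at least $(1-\delta/2)E_{i,b}$ whenever $|N_i(A)|\le n/\log n$.

For real $z$ and integers $0\le j\le k$, successive conditioning gives
$$\mathbb E\exp\Big(z\sum_{i=j}^kZ_{i+1,b}-(e^z-1)\sum_{i=j}^k\nu_{i,b}\Big)\le1.$$
Choose $z_0>0$ with $(e^{z_0}-1)/z_0\le1+\delta$ and $(1-e^{-z_0})/z_0\ge1-\delta/2$. Apply Markov's inequality with $z=\pm z_0$. For any $\Delta>0$, with probability at least $1-2e^{-z_0\Delta}$,
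$$(1-\delta)\sum_{i=j}^kE_{i,b}-\Delta\le\sum_{i=j}^kZ_{i+1,b}\le(1+\delta)\sum_{i=j}^kE_{i,b}+\Delta.\tag{3}$$
Here and in (4), the left inequality is asserted only when $|N_k(A)|\le n/\log n$.

Let $Y_k=\sum_{i\le k}\sum_b\phi_bZ_{i,b}$, so that $|N_k(A)|\le Y_k\le C|N_k(A)|$. Take $j=0$ in (3), multiply by $\phi_b$ and sum over $b$. Since $D^{(n)}\phi\to\lambda\phi$, for $\delta$ small and $\Delta\ge|A|$ we obtain
$$\lambda_-Y_k-C_0\Delta\le Y_{k+1}\le\lambda_+Y_k+C_0\Delta\tag{4}$$
with a constant $C_0$. With $y_*=C_0\Delta/(\lambda_--1)$, the left inequality reads
$$Y_{k+1}-y_*\ge\lambda_-(Y_k-y_*).\tag{5}$$

Now set $\Delta=4|A|\log n/z_0$. There are at most $n^h$ sets of size $h$. A union bound therefore shows that w.h.p. (3) holds for all $A$, all $b$ and all $j\le k\le n$. Steps 2 and 3 take place on this event.

**Step 2: Part 1.** If $\tau(u)=\infty$, the component of $u$ has fewer than $\log^2n$ nodes. Otherwise $Y_{\tau(u)-1}\le C\log^2n$, and (4) gives $Y_{\tau(u)+k}\le C\lambda_+^k\log^2n$ for integers $k\ge0$. This is at most $n^\eta\lambda^k$ for $k\le L$. For $k>L$ the claim is trivial, and real $k$ follow by rounding down.

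**Step 3: Part 2.** We have $Y_{\tau(A)}\ge|A|\log^2n\ge y_*+|A|$. By (4), we also have $Y_{\tau(A)}\le C|A|\log^2n\le Cm$.

Let $k_0$ be the first integer with $Y_{k_0}\ge m\log n$. Inequality (5) applies before this time, so $k_0$ exists and
$$k_0\le\tau(A)+1+\log_{\lambda_-}\frac{m\log n}{|A|}\le\tau(A)+\log_\lambda\frac m{|A|}+\frac23\eta L+O(\log\log n).$$
The right side of (4) gives $Y_{k_0+T}\le Cm\log n\le n/\log n$. The left side then gives $Y_{k_0+1}-Y_{k_0}\ge cm\log n$. Hence $Z_{k_0+1,a}\ge cm\log n$ for some type $a$.

By irreducibility, $b$ can be reached from $a$ in at most $T-1$ steps along positive entries of $D$. For each such step $a'\to a''$, inequality (3) with $j=k$ gives
$$Z_{k+1,a''}\ge(1-\delta)D^{(n)}_{a'a''}Z_{k,a'}-\Delta.$$
Since $\Delta=o(m)$, some $k\in[k_0+1,k_0+T]$ has $Z_{k,b}\ge cm\log n\ge m$. This $k$ satisfies all three requirements.

**Step 4: Part 3.** Fix a node $u$, and now use $A=\{u\}$ and $\Delta=\sqrt L$. With probability $1-o(1)$, uniformly in $u$, inequality (4) holds for all $k\le L$.

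Suppose on this event that $\eta L<\tau(u)<\infty$. For $k\le\eta L$ every layer is nonempty, so $k+1\le Y_k\le C\log^2n$. At time $\lceil y_*\rceil=O(\sqrt L)$ we thus have $Y_k-y_*\ge1$. Iterating (5) gives $Y_{\lfloor\eta L\rfloor}\ge\lambda_-^{\eta L-O(\sqrt L)}$, a contradiction.

The expected number of nodes with $\eta L<\tau(u)<\infty$ is therefore $o(n)$. W.h.p. all nodes of $\mathcal C$ have finite delay, and Markov's inequality completes the proof. ∎

### 6.2 Proof of Proposition 4.9

**Step 1: Intersections for sets.** Write $\rho_m(A)=\tau(A)+\log_\lambda(m/|A|)+\eta L$. We claim that w.h.p.
$$|N_{\rho_m(A)}(A)\cap N_{\rho_m(B)}(B)|\ge cm^2/n\tag{6}$$
for all nonempty $A,B$ of finite delay and all positive integers $m\le n^{1-\eta}$ with $m^2\ge n(|A|+|B|)\log^2n$.

Choose types $a,b$ with $D_{ab}>0$. Fix $A,B,m$ satisfying these size conditions, and fix integers $1\le i,j\le n$. Run breadth-first searches from $A$ to depth $i$ and from $B$ to depth $j$. These reveal only pairs of nodes that meet $F=N_{i-1}(A)\cup N_{j-1}(B)$. All other pairs remain independent, with their original edge probabilities.

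Suppose that $|\partial N_i(A)\cap V_a|\ge m$ and $|\partial N_j(B)\cap V_b|\ge m$. If $|N_i(A)\cap N_j(B)|\ge m/2$, this intersection already has size at least $m^2/(2n)$. Otherwise the sets
$$X=(\partial N_i(A)\cap V_a)\setminus N_j(B),\qquad X'=(\partial N_j(B)\cap V_b)\setminus N_i(A)$$
are disjoint, avoid $F$, and have at least $m/2$ nodes each. Each node of $X'$ has a neighbor in $X$, independently, with probability at least $1-(1-P_{ab})^{m/2}\ge cm/n$. By Chernoff's inequality,
$$|N_{i+1}(A)\cap N_j(B)|\ge cm^2/n$$
except with probability $\exp(-cm^2/n)\le\exp(-c(|A|+|B|)\log^2n)$.

These probabilities sum to $o(1)$ over all $A,B,m,i,j$. The size conditions imply $m\ge(|A|+|B|)\log^2n$, so Proposition 4.8(2) supplies suitable $i,j$ with $i+1\le\rho_m(A)$ and $j\le\rho_m(B)$. This proves (6).

**Step 2: Part 1.** Apply (6) to $\{u\}$ and $\{v\}$, with $m=\lceil n^\beta\log^2n\rceil$ and with $\min\{\eta,1-\beta\}/2$ in place of $\eta$.

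**Step 3: Part 2.** Call a set *separated* if its nodes are at mutual distance greater than $2\eta L$. We record two facts.

- **(S1)** Every nonempty separated $A'\subseteq W$ has $\tau(A')\le\eta L$. Indeed, the balls $N_{\eta L}(u)$, for $u\in A'$, are disjoint and have at least $\log^2n$ nodes each.
- **(S2)** Every set $A$ has a separated subset of size at least $|A|n^{-3\eta}$. To see this, take a maximal separated subset and apply Proposition 4.8(1).

Choose separated sets $A'\subseteq A$ and $B'\subseteq B$ of sizes $\lceil|A|n^{-3\eta}\rceil$ and $\lceil|B|n^{-3\eta}\rceil$. Both sizes are at most $2n^{1-3\eta}$, so (6) applies with $m=\lfloor n^{1-\eta}\rfloor$. By (S1), $\rho_m(A')\le4\eta L+\log_\lambda(n/|A|)$, and likewise for $B'$. Hence
$$d(A,B)\le8\eta L+\log_\lambda\frac{n^2}{|A||B|}.\qquad∎$$

### 6.3 Proof of Lemma 4.10

We use a first-moment bound on subgraphs with many cycles. Let $k_0=\lfloor(1-\eta)L\rfloor$, and call a simple path *short* if its length lies in $[1,k_0]$.

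For two nodes of types $a,b$, the expected number of paths of length $k\in[1,k_0]$ between them is at most
$$[(D^{(n)})^k]_{ab}/n_b\le C\lambda_+^k/n\le Cn^{-\eta/2}.$$
Here we used $D^{(n)}\phi\le\lambda_+\phi$.

Put $h=\lceil4/\eta\rceil$. Consider sequences $Q_0,\dots,Q_h$ of edge-disjoint short paths in which, for $j\ge1$, both ends of $Q_j$ lie on $Q_0\cup\dots\cup Q_{j-1}$. Edge-disjoint paths are present independently. The expected number of such sequences is thus at most
$$n^2\big((h+1)(L+1)\big)^{2h}\big(CLn^{-\eta/2}\big)^{h+1}=o(1).$$
Assume from now on that there are none.

Let $x\ne y$ be joined by a short path $Q_0$, and let $F$ be the union of all short $x$–$y$ paths. We build $F$ starting from $Q_0$. While an edge of $F$ is missing, take a short $x$–$y$ path through it. Follow this path from the edge in both directions until it first meets the current subgraph, and add the resulting segment.

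Each added segment is short, uses only new edges, and raises the cycle rank by exactly one. The process therefore stops after fewer than $h$ additions. The edge sets of two $x$–$y$ paths in $F$ differ by an element of its binary cycle space. Hence there are at most $2^h$ short $x$–$y$ paths, which settles the case $k\le k_0$.

For $k_0<k\le3L/2\le2k_0$, split a path of length at most $k$ into a first part of length at most $k-k_0$ and a second part of length at most $k_0$. Each part is short or trivial, and the splitting node lies in $N_{k-k_0}(x)$. By Proposition 4.8(1), the number of paths is at most $4^hn^\eta\lambda^{k-k_0}\le n^{3\eta}\lambda^k/n$. ∎

### 6.4 Proof of Lemma 4.11

Let $m=\min\{n^\theta,n/|J|\}$ and $i=\lfloor\log_Mm\rfloor$. Then $0\le i\le r$ and $m/M<M^i\le m$. Consider a landmark set formed from $M^i$ draws. The probability that exactly one draw falls in $J$, and that it falls in $I$, is
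$$M^i\frac{|I|}n\Big(1-\frac{|J|}n\Big)^{M^i-1}\ge\frac{m|I|}{eMn}.$$
We used $(1-x)^{1/x-1}\ge1/e$ for $0<x<1$; the case $|J|=n$ is immediate. On this event, that draw is the unique nearest landmark of both $u$ and $v$. The $R$ sets at this scale are independent, and the bound follows. ∎

### 6.5 Proof of Theorem 4.1

Let $\eta=\varsigma/12$, and fix a graph satisfying Proposition 4.8 and (2). Take distinct connected nodes $u,v$. Put $h=\tau(v)$ and
$$B=\{w\in U_h:d(u,w)<(1-\varepsilon)d(u,v)\}.$$

**Step 1: Bounding $|B|$.** We show that $|B|\le1/p$. If $h=\infty$, the whole component has fewer than $\log^2n$ nodes, so assume $h<\infty$. By (2), each $w\in B$ satisfies
$$d(u,w)\le\tau(u)+(1-\varepsilon+2\eta)L+(1-\varepsilon)h.$$
A shortest path from $w$ to $u$ therefore contains a node $z$ with
$$d(w,z)\le(1-\varepsilon)h,\qquad d(u,z)\le\tau(u)+(1-\varepsilon+2\eta)L+1.$$
By Proposition 4.8(1), there are at most $\lambda n^{1-\varepsilon+3\eta}$ choices of $z$.

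Fix $z$. We claim that at most $n^{2\eta}$ nodes $w\in U_h$ lie within distance $(1-\varepsilon)h$ of it. For $h\le\eta L$, this follows from Proposition 4.8(1).

For $h>\eta L$, put $j=\lfloor\varepsilon h/2\rfloor\ge\varepsilon h/4$, and call a node $y$ *thin* if $|N_j(y)|<\log^2n$. Every node $y$ on a shortest $z$–$w$ path is thin, because $N_j(y)\subseteq N_{h-1}(w)$ and $\tau(w)=h$. Thus $w$ is reached from $z$ by $\lceil4/\varepsilon\rceil$ jumps, each of length between $0$ and $j$ and each starting at a thin node. This leaves at most $(\log^2n)^{\lceil4/\varepsilon\rceil}\le n^{2\eta}$ possibilities for $w$.

Consequently $|B|\le\lambda n^{1-\varepsilon+5\eta}\le1/p$.

**Step 2: Sampling.** Since $v\in U_h\setminus B$, a set $S$ sampled from $U_h$ contains $v$ and avoids $B$ with probability at least $p(1-p)^{1/p}\ge p/4$. In that case $d(v,S)=0$ and $(1-\varepsilon)d(u,v)\le d(u,S)<\infty$.

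All $R$ sets fail with probability at most $e^{-Rp/4}\le\exp(-n^{\varsigma/2}/4)$. A union bound over the pairs completes the proof. ∎

### 6.6 Proof of Theorem 4.2

We use only the following property. For every fixed $\beta\in(1/2,1)$ and small $\eta>0$, a typical pair satisfies, w.h.p.,
$$\begin{gathered}d(u,v)\ge(1-\eta)L,\qquad|N_{\beta L}(u)\cup N_{\beta L}(v)|\le n^{\beta+\eta},\\ |N_{\beta L}(u)\cap N_{\beta L}(v)|\ge n^{2\beta-1-\eta}.\end{gathered}\tag{7}$$

The first two bounds follow from Proposition 4.8(1) with $\eta/2$, since $|\mathcal C|\ge cn$. For the third, choose $\eta'\in(0,\eta/4]$ with $\beta-2\eta'\ge1/2$. Both delays are w.h.p. at most $\eta'L$ by Proposition 4.8(3). Now apply Proposition 4.9(1) with parameters $\beta-2\eta'$ and $\eta'$.

Choose $\eta<\varsigma/4$ so small that $\beta=(1+\varepsilon)(1-\eta)/2$ exceeds $1/2$. Let $I$ and $J$ be the intersection and the union in (7). Then $|I|\ge n^{\varepsilon-3\eta}$ and $n/|J|\ge n^{(1-\varepsilon)/2-\eta}$.

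By Lemma 4.11, the two nodes share a landmark in $I$ except with probability $\exp(-cn^{\varsigma-4\eta})$. When they do,
$$\bar d(u,v)\le2\beta L=(1+\varepsilon)(1-\eta)L\le(1+\varepsilon)d(u,v).\qquad∎$$

### 6.7 Proof of Theorems 4.3 and 4.4

Let $\gamma=1/(2+\varepsilon)$ for Theorem 4.3 and $\gamma=1/(2+2\varepsilon)$ for Theorem 4.4. In both cases $R\ge n^{\gamma+\varsigma}$. Put $\eta=\varsigma/4$. Fix a graph satisfying Proposition 4.8, inequality (2), and Proposition 4.9 with $\beta=1-\gamma$. Since $\theta=1$, the bound in Lemma 4.11 is $\exp(-R|I|/(eM|J|))$.

Call a connected pair *near* if
$$d(u,v)\le\tau(u)+\tau(v)+2(\gamma+\eta)L,$$
and *far* otherwise. Both nodes of a far pair have finite delay.

**Near pairs.** Let $h=\lceil(\gamma+\eta)L\rceil$. Some node $w$ on a shortest $u$–$v$ path lies in both $N_{\tau(u)+h}(u)$ and $N_{\tau(v)+h}(v)$. The union of these balls has at most $2\lambda n^{\gamma+2\eta}$ nodes. Lemma 4.11 with $I=\{w\}$ gives $\bar d(u,v)=d(u,v)$, except with probability $\exp(-cn^{\varsigma/2})$.

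**Far pairs in Theorem 4.3.** Let $I$ and $J$ be the intersection and the union of the two balls in Proposition 4.9(1). Then
$$\frac{|I|}{|J|}\ge\frac{n^{2\beta-1}}{2n^{\beta+2\eta}}=\frac12n^{-\gamma-2\eta}.$$
Except with probability $\exp(-cn^{\varsigma/2})$, we therefore have
$$\bar d(u,v)\le\tau(u)+\tau(v)+2(\beta+\eta)L\le(1+\varepsilon)d(u,v).$$
The last step uses $\beta=(1+\varepsilon)\gamma$ and the definition of a far pair.

**Far pairs in Theorem 4.4.** Inequality (2) shows that $\tilde d\ge d$ on all pairs. Since $2\gamma(1+\varepsilon)=1$, a far pair satisfies
$$(1+\varepsilon)d(u,v)\ge\tau(u)+\tau(v)+(1+2\eta)L\ge\tilde d(u,v).$$

A union bound over the pairs proves both theorems. ∎

### 6.8 Proof of Theorem 4.5

Let $\eta=\varsigma/11$, and fix a graph satisfying Propositions 4.8 and 4.9 and inequality (2). All but $o(n^2)$ pairs in $\mathcal C$ lie in $W\times W$ and have distance at least $(1-2\eta)L$. If such a pair satisfies the last inequality of the theorem, then some coordinate of $f$ separates it by at least
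$$k=(1-\varepsilon)(1-2\eta)L.$$

Fix a coordinate $f_j$. It is 1-Lipschitz, so by (2) its values on $W$ lie in an interval of length $2L$. For an integer $z$, put
$$A_z=\{u\in W:f_j(u)\le z\},\qquad B_z=\{v\in W:f_j(v)\ge z+k-1\}.$$
These sets are at distance at least $k-1$. Proposition 4.9(2) gives
$$|A_z||B_z|\le n^{2+8\eta}\lambda^{1-k}\le\lambda n^{1+\varepsilon+10\eta}.$$

If $u,v\in W$ and $f_j(v)-f_j(u)\ge k$, then $(u,v)\in A_z\times B_z$ for $z=\lceil f_j(u)\rceil$. Only $O(L)$ values of $z$ arise. The $q$ coordinates together thus separate at most
$$O(qLn^{1+\varepsilon+10\eta})=O(Ln^{2-\eta})=o(n^2)$$
pairs in $W\times W$. ∎

### 6.9 Proof of Theorem 4.6

Take $\eta<\varsigma/8$ sufficiently small in terms of $\varepsilon$. Fix a graph satisfying Proposition 4.8, inequality (2) and Lemma 4.10.

If a pair in $\mathcal C$ has $\bar d\le(1+\varepsilon)d$, choose a hub $s$ attaining $\bar d$, and name the two nodes $u,v$ so that $d(v,s)\le d(u,s)$. We *charge* the pair to $(u,s)$. Note that $s\in H(u)$ and
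$$d(v,s)\le\tfrac12(1+\varepsilon)d(u,v).\tag{8}$$

**Part 1.** It suffices to count pairs in $W$. These have $d(u,v)\le(1+4\eta)L$ by (2). By (8) and Proposition 4.8(1), each $(u,s)$ is charged by at most $n^{(1+\varepsilon)/2+5\eta}$ such pairs. The total is at most $n^{2-\varsigma+5\eta}=o(n^2)$.

**Part 2.** Let $\gamma=1/(2+\varepsilon)$, and consider only pairs with $0<d(u,v)\le2\gamma L$. Apply Proposition 4.8(2) to each node of $W$ with $m=n^{2\gamma-2\eta}$. This shows that there are at least $n^{1+2\gamma-3\eta}$ such unordered pairs in $\mathcal C$. All of them are charged.

Fix $(u,s)$, and suppose that $\{u,v\}$ is charged to it. Then $s\ne u$, and (8) gives $d(v,s)\le(1-\gamma)L$. Take shortest paths from $u$ to $v$ and from $s$ to $v$. Let $z$ be the first node of the former that lies on the latter, and put $i=d(z,v)$.

The segments from $u$ to $z$ and from $z$ to $s$ form a simple path. Its length is
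$$d(u,v)+d(v,s)-2i\le(1+\gamma)L-2i.$$
This length is also at least $d(u,s)\ge d(v,s)$. Hence $i\le d(u,v)/2\le\gamma L$.

We count the possible nodes $v$ by choosing $i$, then the simple $u$–$s$ path, then $z$ on that path, and finally $v\in N_i(z)$. Lemma 4.10 applies because $\gamma<1/2$. The number of charges to $(u,s)$ is therefore at most
$$\sum_{0\le i\le\gamma L}n^{3\eta}\max\{1,n^\gamma\lambda^{-2i}\}\cdot2L\cdot n^\eta\lambda^i\le n^{\gamma+5\eta}.$$
Dividing the number of pairs by this bound gives $\sum_u|H(u)|\ge n^{1+\gamma-8\eta}>n^{1+\gamma-\varsigma}$. ∎

### 6.10 Proof of Theorem 4.7

Let $t=1+\varepsilon$. Decreasing $\varsigma$ strengthens the claim, so assume $\varsigma<1/(2t)$. Put
$$\gamma=\frac1{2t}-\frac\varsigma2,\qquad\eta=\frac\varsigma{100t},\qquad q=\lceil n^{1-\gamma}\rceil,\qquad m=n^{1-\eta}.$$
Then $\varsigma/2<\gamma<1/2$, and each label has at most $n^{\gamma-\varsigma/2}$ bits. Fix types $a,b$ with $D_{ab}>0$.

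A *description* consists of a set $A$ of $q$ nodes, an integer $k\in[1,n]$, and a label of the permitted length for each node of $A$. The number of descriptions is $\exp(O(n^{1-\varsigma/2}))$.

Given a description, let $X=\partial N_k(A)\cap V_a$. For $x\in X$, let $\pi(x)$ be the nearest node of $A$, with ties broken by index. Call $(x,y)\in X^2$ *excluded* if
$$\pi(x)\ne\pi(y)\quad\text{and}\quad g\big(\ell(\pi(x)),\ell(\pi(y))\big)>t(2k+2).$$
Call the description *valid* if all of the following hold:

- $|N_k(A)|\le m\log^2n$;
- at least $m^2/2$ ordered pairs are excluded;
- no excluded pair has a common neighbor.

**Step 1: W.h.p. no description is valid.** Fix a description and run breadth-first search from $A$ to depth $k$. This determines $N_k(A)$, $X$, $\pi$ and the excluded pairs. It reveals no pair between $X$ and $V\setminus N_k(A)$.

Suppose the first two conditions hold. For each $w\in V_b\setminus N_k(A)$, the probability that $w$ has exactly two neighbors in $X$, and that they form an excluded pair, is at least
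$$\frac{m^2}4P_{ab}^2(1-P_{ab})^{|X|}\ge\frac{cm^2}{n^2}.$$
These events are independent, and there are at least $cn$ choices of $w$. The third condition thus holds with probability at most $\exp(-cn^{1-2\eta})$. Since $2\eta<\varsigma/2$, a union bound over all descriptions proves the claim.

**Step 2: Accurate labels give a valid description.** Fix a graph satisfying Proposition 4.8 and (2), and suppose that labels as in the theorem exist. Call two nodes *close* if their distance is at most $(1-\varsigma/2)L$. Each node is close to at most $n^{1-\varsigma/2+\eta}$ nodes.

By (S2), $W$ has a separated subset $A_0$ with $|A_0|\ge n^{1-4\eta}+1\ge q$. Averaging over its $q$-element subsets gives a set $A\subseteq A_0$ in which the number of ordered close pairs, including the diagonal, is at most
$$q+q^2n^{5\eta-\varsigma/2}\le2q^2n^{5\eta-\varsigma/2}.$$

By (S1), $\tau(A)\le\eta L$. Proposition 4.8(2) then gives an integer $k$ with $k+1\le(\gamma+\eta)L$, $|X|\ge m$ and $|N_k(A)|\le m\log^2n$. Consider the description formed by $A$, $k$ and the given labels. We have
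$$t(2k+2)\le(1-t\varsigma+2t\eta)L\le(1-\varsigma/2)L.$$

The decoder never underestimates, so a pair $(x,y)$ that is not excluded has $\pi(x)$ close to $\pi(y)$. Each fiber of $\pi$ has at most $n^\eta\lambda^k\le n^{\gamma+2\eta}$ nodes. The number of non-excluded pairs is therefore at most
$$2q^2n^{5\eta-\varsigma/2}\,n^{2\gamma+4\eta}=O(n^{2-\varsigma/2+9\eta})=o(m^2).$$
Since $|X|\ge m$, the second condition holds.

Finally, if $x,y\in X$ have a common neighbor, then $d(\pi(x),\pi(y))\le2k+2$. Either $\pi(x)=\pi(y)$ or the decoder returns at most $t(2k+2)$, so the pair is not excluded. The description is thus valid, which by Step 1 has probability $o(1)$. ∎

### 6.11 Proof of Theorem 5.1

By Section 6.6, it suffices to prove (7) for $G_\kappa$. We use three facts from Bollobás et al. (2007). Write $\zeta(\kappa)$ for the survival probability of the branching process associated with $\kappa$.

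- There are kernels $\kappa_j\le\kappa$ that increase a.e. to $\kappa$. Each is constant on the blocks of a finite partition, is irreducible on a union of its classes, and vanishes elsewhere (Lemma 7.3).
- For such a sequence, $\zeta(\kappa_j)\to\zeta(\kappa)$ (Theorem 6.4).
- The largest component of $G_\kappa$ has $\zeta(\kappa)n+o_{\mathbb P}(n)$ nodes, and the second largest has $o_{\mathbb P}(n)$. The same holds for each $\kappa_j$. Moreover, $\zeta(\kappa)>0$ when $\lambda>1$ (Theorems 3.1 and 3.6).

**Step 1: Upper bounds on neighborhoods.** For a uniform node $u\in V$, the expected number of paths of length $i$ from $u$ is at most $\langle1,\mathcal T_\kappa^i1\rangle\le\lambda^i$. Hence $\mathbb E|N_k(u)|\le C\lambda^k$. Markov's inequality gives the first two bounds in (7) for a uniform pair from $V$. They also hold for a typical pair, because $|\mathcal C|\ge\zeta(\kappa)n/2$ w.h.p.

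**Step 2: Lower bound on the intersection.** Dominated convergence gives $\kappa_j\to\kappa$ in $L^2$. The operator norm is at most the $L^2$ norm of the kernel, so $\lambda_j=\|\mathcal T_{\kappa_j}\|\to\lambda$.

Choose $\beta'\in(1/2,\beta)$ with $\beta-\beta'\le\eta/4$. Fix $j$ so large that $\lambda_j>1$ and $\beta'/\log\lambda_j<\beta/\log\lambda$. Couple the graphs so that $G_{\kappa_j}\subseteq G_\kappa$. From $G_{\kappa_j}$, discard the classes of measure zero and those outside its irreducible part.

For almost every sequence of latent positions, the law of large numbers shows that the remaining graph $G'$ satisfies Assumptions 3.1 and 3.2. It has $n'=\Theta(n)$ nodes and Perron eigenvalue $\lambda_j$. Its giant component $\mathcal C'$ has linear size, so w.h.p. it lies in $\mathcal C$.

Apply (7) to $G'$ with parameters $\beta'$ and $\eta/4$. We have $\beta'\log_{\lambda_j}n'\le\beta L$, and balls only grow when edges are added. Thus w.h.p. all but $o(n^2)$ pairs in $\mathcal C'$ satisfy, in $G_\kappa$,
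$$|N_{\beta L}(u)\cap N_{\beta L}(v)|\ge(n')^{2\beta'-1-\eta/4}\ge n^{2\beta-1-\eta}.$$
A typical pair of $G_\kappa$ therefore satisfies the third bound in (7) with probability at least $(\zeta(\kappa_j)/\zeta(\kappa))^2-o(1)$. This event does not depend on $j$. Letting $j\to\infty$ after $n\to\infty$ completes the proof. ∎

## 7 Conclusion

We determined the dimension needed by both landmark estimators on finite-type IHGs, up to a factor $n^{o(1)}$. For all pairs and distortion $t>1$, the exponent is $1/t$ for embeddings into $\ell_\infty$, $1/(t+1)$ for common landmarks, and $1/(2t)$ for arbitrary labels. None of these depends on the affinity matrix. For a typical pair, the upper estimator needs only the square root of the previously known dimension.

For kernel models we proved only the typical-pair guarantee for $\bar d$. Unbounded kernels can produce nodes of polynomially large degree, which may be better landmarks than uniform samples. The optimal exponents for those models remain open.

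## References

- B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31, 2007.
- J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics* 52, 1985.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- E. Cohen, E. Halperin, H. Kaplan and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing* 32, 2003.
- A. Das Sarma, S. Gollapudi, M. Najork and R. Panigrahy. A sketch-based distance oracle for web-scale graphs. *WSDM*, 2010.
- M. Enachescu, M. Wang and A. Goel. Reducing maximum stretch in compact routing. *INFOCOM*, 2008.
- D. Fernholz and V. Ramachandran. The diameter of sparse random graphs. *Random Structures & Algorithms* 31, 2007.
- A. Kadria and L. Roditty. A tight space lower bound for pivot-based distance oracles. arXiv:2610.29624, 2026.
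- T. Kopelowitz, A. Korin and L. Roditty. Hardness results for approximate distance labeling in sparse graphs. arXiv:2611.02821, 2026.
- M. Le, L. Ruiz and S. Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.
- M. Le, L. Ruiz and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.
- J. R. Lee, M. Mendel and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European Journal of Combinatorics* 26, 2005.
- J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics* 93, 1996.
- A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017. arXiv:1611.08861.
- O. Riordan and N. Wormald. The diameter of sparse random graphs. *Combinatorics, Probability and Computing* 19, 2010.
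- S. Wang. The value of Steiner hubs in two-hop distance labeling. arXiv:2611.01106, 2026.
- H. Zhang, H. Yu and A. Goel. Pruning based distance sketches with provable guarantees on random graphs. *WWW*, 2019. arXiv:1712.08709.
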